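# On the Cost of Reducing Off-Policy Policy Gradient to Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-ratio methods for off-policy policy gradient solve a max-max-min problem. We ask whether the minimizing player can be removed. We consider black-box reductions that access logged transitions only by minimizing $R$ adaptively chosen $[0,1]$-valued losses to excess risk $\delta$. The goal is an $\varepsilon$-stationary policy that is at most $\varepsilon$ worse than the initial one. For smooth policy classes, bounded coverage, a fixed discount $\gamma\ge1/2$ and state spaces of unrestricted size, we prove that the optimal worst-case value of $R\log(2/\delta)$ is $\varepsilon^{-4/3}$, up to logarithmic factors. In particular, any single loss must be minimized to accuracy $\exp(-\Omega(\varepsilon^{-4/3}))$, whereas polynomial accuracy suffices for the max-max-min objective. A loss on whole trajectories obeys the same lower bound unless $\delta$ is exponentially small in the horizon, as it is for importance sampling.

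## 1 Introduction

With logged trajectories, a policy class can be optimized by minimizing one loss, the negative importance-weighted return. The range of that loss is exponential in the horizon. Marginalized importance sampling [1, 2] avoids this curse of horizon, and for policy optimization it leads to the objective [3, 4, 5]

$$\max_\theta\max_w\min_Q\ \mathcal L(\theta,w,Q):=(1-\gamma)L(\theta,w,Q)+\tfrac{\lambda_Q}{2}\mathbb E[Q^2]-\tfrac{\lambda_w}{2}\mathbb E[w^2],\tag{1}$$

$$L(\theta,w,Q):=\mathbb E_{s_0\sim\nu_0}[Q(s_0,\pi_\theta)]+\tfrac1{1-\gamma}\mathbb E\big[w(s,a)\big(r+\gamma Q(s',\pi_\theta)-Q(s,a)\big)\big].$$

Huang and Jiang [5] proved polynomial rates of convergence to biased stationary points for (1). They need strong convexity in the critic's parameters and strong concavity in the ratio's, which they verify for linear classes. Ordinary loss minimization needs no such assumptions to converge, and it is the task for which neural networks are routinely trained. This raises the question of whether the adversary in (1) is necessary. Could a better loss, with as many auxiliary outputs as we like, give the same kind of guarantee?

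We show that it cannot, in a black-box model where the guarantee must follow from the excess risk. We also determine how many successive losses can replace the adversary. Our goal is the following.

**Definition 1.1** ($\varepsilon$-solution). A parameter $\theta$ is an $\varepsilon$-solution if
$$\|\nabla J(\theta)\|\le\varepsilon\qquad\text{and}\qquad J(\theta)\ge J(0)-\varepsilon,$$
where $J$ is the expected return and $0$ is the initial parameter.

Every monotone ascent method meets the second condition. It excludes poor, flat regions, such as those of a saturated softmax, which can be found without data. Our lower bound uses this condition, although a constant slack is enough.

**Paper Outline** Section 2 defines reductions to loss minimization and states the smoothness and coverage assumptions used throughout. It also shows that polynomial accuracy in (1) gives an $\varepsilon$-solution.

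Section 3 proves that $R$ losses on transitions, each solved to excess risk $\delta$, must satisfy $R\log(42R/\delta)=\Omega(\varepsilon^{-4/3})$ in the worst case. This holds already for $\gamma=1/2$. It also holds for trajectories when $\delta$ is not exponentially small in the horizon. For finding the best of $n$ policies to a fixed accuracy, the corresponding bound is $\log n$.

Section 4 gives a reduction that matches the stationarity bound up to logarithmic factors.

### 1.1 Related works

The search for a single objective in reinforcement learning goes back to residual gradient and its double-sampling bias [6]. For evaluating a fixed policy, single objectives exist for reversible chains [7] and through kernels on pairs of transitions [8]. Occupancy ratios can also be fitted by a sequence of single-level problems [9]. The obstruction studied here is different: at a constant horizon each policy is easy to evaluate, and the difficulty comes from searching a policy class.

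Our model follows work on surrogate losses and learning reductions [10, 11]. Rohatgi and Foster [12] identify which regression oracles are needed for exploration. We allow every bounded loss and measure accuracy and adaptivity. Lower bounds for stationarity [13, 14], and their transfer to policy optimization [15], restrict the algorithm to local information. Our oracle optimizes globally, including over $\theta$.

The proofs borrow several ideas. Hiding a latent state by random relabeling is used in offline lower bounds [16, 17], and the monotonicity of Bayes risk under added information is classical [18]. Our landscape uses gated chains as in [13, 14] and a backward drift away from the correct path as in [19]. Its old coordinates widen, as in Bourgain's embedding of trees [20]. Our algorithm uses the derivatives of the ratio and the value function, which appear in doubly robust policy gradients [21, 22] and are learned by regression in [23, 24]. Its outer step uses the regularization of [25].

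## 2 Preliminary

### 2.1 Markov Decision Process

The MDP has finite state and action spaces, rewards in $[0,1]$, initial distribution $\nu_0$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. For a policy $\pi_\theta$, write $Q^\theta$ for its action-value function, $d^\theta$ for its normalized discounted state-action occupancy, and $J(\theta)\in[0,H]$ for its return. The behavior policy $\mu$ has occupancy $d^\mu$, and $w^\theta=d^\theta/d^\mu$.

A *transition* is a tuple $(s,a,r,s')$ with $(s,a)\sim d^\mu$, and $\mathbb E$ in (1) refers to its law. A *trajectory* is a complete run of $\mu$ from $\nu_0$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $P_\theta f(s,a)=\mathbb E[f(s',\pi_\theta)\mid s,a]$. The adjoint of $P_\theta$ in $L^2(d^\mu)$ is $P_\theta^*$.

### 2.2 Assumptions and Definitions

We use the policy smoothness and coverage assumptions of [5].

**Assumption A** (Smoothness). The parameter $\theta$ ranges over a Euclidean space. There is $G\ge1$ such that $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|_{op}\le G$ everywhere.

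**Assumption B** (Coverage). For all $\theta$, we have $d^\theta\le Cd^\mu$ and $d^\theta_\mu\le Cd^\mu$. Here $d^\theta_\mu$ is the occupancy of $\pi_\theta$ when the first state-action pair is drawn from $d^\mu$.

The letter $M$ denotes a quantity bounded by a fixed polynomial in $C,G,H$. It may change between occurrences.

**Definition 2.1** (Learning problem). A learning problem consists of an arbitrary set $\mathcal X$ and a loss $\ell(x;Z)\in[0,1]$. Here $Z$ is a batch of $m$ independent records, which are all transitions or all trajectories. A *$\delta$-minimizer* is any $x\in\mathcal X$ with
$$\mathbb E\,\ell(x;Z)\le\inf_{x'}\mathbb E\,\ell(x';Z)+\delta .$$

**Definition 2.2** (Reduction). Let $\delta\in(0,1]$. An $(R,K,m,\delta)$-reduction works in $R$ rounds. In each round it poses at most $K$ learning problems, chosen from its earlier answers and its own randomness, and receives a $\delta$-minimizer of each. It has no other access to the data. It *succeeds* on a family of MDPs if, for every member and every valid way of answering, its output is correct with probability at least $2/3$.

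**Remark 2.3.** The variable $x$ can contain a policy, value functions, ratios, representations or a model. No convexity is required. Fitted iterations, kernel and contrastive losses, and the estimation of bounded expectations such as gradients are all covered. The tolerance $\delta$ stands for the combined approximation, estimation and optimization error. The algorithms of [5] work directly with the parameters of given function classes, so they are not reductions in this sense.

### 2.3 Main goal of the analyses

The baseline is what (1) achieves when it, too, is solved globally up to a tolerance. The next statement rests on the value bound of [4].

**Proposition 2.4.** Under Assumptions A and B, let $w$ and $Q$ range over all functions with values in $[0,C]$ and $[0,H]$, respectively, and let $0\le\lambda_w,\lambda_Q\le\delta$. If $(\theta,w)$ maximizes $\min_Q\mathcal L$ to within $\delta$, then
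$$J(\theta)\ge\sup J-M\delta,\qquad\|\nabla J(\theta)\|\le M\sqrt\delta .$$

The proof is in Appendix A. Thus one max-max-min problem, solved to accuracy $(\varepsilon/M)^2$, yields an $\varepsilon$-solution. We want to know which pairs $(R,\delta)$ achieve this without the inner minimum.

## 3 Lower Bounds: The Cost of Removing the Adversary

Both lower bounds hold even when the reduction knows the policy class, $\nu_0$, the reward function, $\mu$ and $d^\mu$.

**Theorem 3.1.** There are absolute constants $c_0,c_1>0$ with the following property. Let $\gamma\in[1/2,1)$, $\varepsilon\in(0,c_0]$, and let $R,K,m,\delta$ be given. There are a family of two-action MDPs and a policy class with at most $\varepsilon^{-4/3}$ parameters, satisfying Assumptions A and B with $G=1$ and $C=16$, for which the following hold.

(a) Every $(R,K,m,\delta)$-reduction on transitions that succeeds in finding an $\varepsilon$-solution satisfies
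$$R\log_2(42RK/\delta)\ge c_1\varepsilon^{-4/3}.\tag{2}$$

(b) Inequality (2) also holds for reductions on trajectories, provided that
$$\delta\ge100\,RKm\,2^{-\lfloor H\rfloor}.\tag{3}$$

Both parts remain true if the second condition of Definition 1.1 is relaxed to $J(\theta)\ge J(0)-c_0$.

Taking $R=K=1$ gives the following.

**Corollary 3.2.** In the setting of Theorem 3.1, a single loss on transitions requires $\delta\le42\cdot2^{-c_1\varepsilon^{-4/3}}$. If $\varepsilon\le(c_1/H)^{3/4}$, a single loss on batches of $m$ trajectories requires $\delta\le100\,m\,2^{-\lfloor H\rfloor}$.

Suppose $\mu$ is known and $\pi_\theta/\mu\le2$, as in our construction. Then importance sampling truncated after $O(H\log(M/\varepsilon))$ steps is a single loss for which $\delta=\exp(-O(H\log(M/\varepsilon)))$ suffices. In this regime, no single loss improves on importance sampling by more than a logarithmic factor in the exponent.

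For finding the best policy in a class, the barrier appears at constant accuracy.

**Theorem 3.3.** Let $\gamma\in[1/2,1)$, $n\ge2$, and let $R,K,m,\delta$ be given. There are a family of two-action MDPs and a class of $n$ policies, satisfying Assumption B with $C=16$, such that every reduction on transitions that succeeds in finding a $2^{-11}$-optimal member of the class satisfies
$$(42RK/\delta)^R>n .$$
The same holds for trajectories under (3).

Appendices B and C contain the proofs. We construct a sequence of MDPs in which more and more state bits carry information. The optimal risk of any loss decreases along this sequence, on average and up to a small error, and its total decrease is at most one. So most neighboring MDPs share a near-minimizer. The main work is to construct a smooth policy class whose $\varepsilon$-solutions change at each of $\exp(\Omega(\varepsilon^{-4/3}))$ consecutive steps.

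**Remark 3.4.** The states in Theorem 3.1 have exponentially many bits. A large state space is to be expected, since maximum likelihood over all transition models is a single loss whose range, after clipping, is logarithmic in the number of states. Our bounds concern guarantees that do not depend on that number.

## 4 A Matching Reduction

Algorithm 1 inserts first-order expansions of $w^\theta$ and $Q^\theta$ into $L$. Each expansion has a second-order error, and $L$ multiplies the two errors. The result approximates $J$ to fourth order, although the policy has only two derivatives. The constant $M_1$ is specified in Lemma D.2.

**Algorithm 1**

*Input:* $\varepsilon$. Set $\theta=0$ and $r_\varepsilon=(\varepsilon/(18M_1))^{1/3}$. Repeat:

1. Estimate $w^\theta,Q^\theta,\nabla w^\theta,\nabla Q^\theta$ by repeated regression (Lemma D.1). Call the estimates $\hat w,\hat Q,\hat w',\hat Q'$.
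2. With one learning problem, maximize over $\|\Delta\|\le1$
$$L\big(\theta+\Delta,\ \hat w+\langle\hat w',\Delta\rangle,\ \hat Q+\langle\hat Q',\Delta\rangle\big)-2M_1\|\Delta\|^4 .$$
3. Set $\theta\leftarrow\theta+\Delta$. If $\|\Delta\|\le r_\varepsilon$, *output* $\theta$.

### 4.1 Algorithm Analysis

**Theorem 4.1.** Let Assumptions A and B hold, let $\varepsilon\in(0,1/2]$, and suppose that $\nu_0,\gamma,C,G$ and the policy class are known. Algorithm 1 is an $(R_0,1,1,\delta_0)$-reduction on transitions that always returns an $\varepsilon$-solution, with
$$R_0\le M\varepsilon^{-4/3}\log(1/\varepsilon),\qquad\delta_0=(\varepsilon/M)^{O(1)} .$$
For every $R\ge1$, there is also an $(R,1,1,\delta)$-reduction with the same guarantee and $\delta=(\delta_0/4)^{\lceil R_0/R\rceil}$.

The proof is in Appendix D. Neither the number of states nor the dimension of $\theta$ enters these bounds. The theorem counts learning problems and makes no claim about the time needed to solve them.

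Combining Theorems 3.1 and 4.1 gives the trade-off.

**Corollary 4.2.** Fix $\gamma\in[1/2,1)$, $C\ge16$ and $G\ge1$. Consider reductions on transitions that pose one problem per round and find $\varepsilon$-solutions under Assumptions A and B. In the worst case, and up to factors polylogarithmic in $1/\varepsilon$:

- the least value of $R\log(2/\delta)$ is $\varepsilon^{-4/3}$;
- for a single loss, the least value of $\log(1/\delta)$ is $\varepsilon^{-4/3}$;
- at accuracy $\delta=\varepsilon^{a}$, for a large enough constant $a$, the least number of rounds is $\varepsilon^{-4/3}$.

## 5 Conclusion

In the black-box model, the adversary in density-ratio policy optimization does the work of about $\varepsilon^{-4/3}$ successive loss minimizations. Merging these into one loss costs an exponential factor in accuracy. It remains open whether the lower bound holds when arbitrarily poor stationary points are accepted. It would also be useful to know the joint dependence on $\varepsilon$ and $H$, and the rates for specific classes such as log-linear policies.

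## References

[1] Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. NeurIPS, 2018.

[2] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

[3] O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, D. Schuurmans. AlgaeDICE: policy gradient from arbitrary experience. 2019.

[4] N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.

[5] J. Huang, N. Jiang. On the convergence rate of off-policy policy optimization methods with density-ratio correction. AISTATS, 2022. arXiv:2106.00993.

[6] L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.

[7] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

[8] Y. Feng, L. Li, Q. Liu. A kernel loss for solving the Bellman equation. NeurIPS, 2019.

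[9] L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

[10] P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. JASA, 2006.

[11] J. Langford, B. Zadrozny. Relating reinforcement learning performance to classification performance. ICML, 2005.

[12] D. Rohatgi, D. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[14] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[15] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.

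[16] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.

[17] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT, 2024.

[18] M. DeGroot. Uncertainty, information, and sequential experiments. Ann. Math. Statist., 1962.

[19] P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.

[20] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. Israel J. Math., 1986.

[21] N. Kallus, M. Uehara. Statistically efficient off-policy policy gradients. ICML, 2020.

[22] T. Xu, Z. Yang, Z. Wang, Y. Liang. Doubly robust off-policy actor-critic: convergence and optimality. ICML, 2021.

[23] C. Ni, R. Zhang, X. Ji, X. Zhang, M. Wang. Optimal estimation of policy gradient via double fitted iteration. ICML, 2022.

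[24] A. Huang, N. Jiang. Occupancy-based policy gradient: estimation, convergence, and optimality. NeurIPS, 2024.

[25] E. Birgin, J. Gardenghi, J. Martínez, S. Santos, P. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program., 2017.

## A Useful Lemmas

**Lemma A.1.** Under Assumptions A and B, the following hold.

(a) $L(\theta,w,Q)-J(\theta)=H\,\mathbb E[(w-w^\theta)(\gamma P_\theta-I)(Q-Q^\theta)]$.

(b) For $f\ge0$, both $\sum_{j\ge0}\gamma^j\mathbb E[P_\theta^jf]$ and $\mathbb E_{\nu_0}f(s_0,\pi_\theta)$ are at most $CH\,\mathbb Ef$.

(c) The first two derivatives in $\theta$ of $P_\theta$ (as an operator on $\ell_\infty$), $Q^\theta$ (in $\ell_\infty$), $d^\theta$ (in $\ell_1$) and $J$ have norm at most $M$.

(d) With $w_0=(1-\gamma)\nu_0\pi_\theta/d^\mu$,
$$Q^\theta=\mathbb E[r\mid s,a]+\gamma P_\theta Q^\theta,\qquad\nabla Q^\theta=\gamma P_\theta(Q^\theta\nabla\log\pi_\theta)+\gamma P_\theta\nabla Q^\theta,$$
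$$w^\theta=w_0+\gamma P_\theta^*w^\theta,\qquad\nabla w^\theta=w^\theta\nabla\log\pi_\theta+\gamma P_\theta^*\nabla w^\theta .$$
All four functions are bounded pointwise in Euclidean norm by $M_0=GC^2H^2$.

*Proof.* (a) The Bellman equation gives $L(\theta,w,Q^\theta)=J(\theta)$ for every $w$. The flow equation gives $L(\theta,w^\theta,Q)=J(\theta)$ for every $Q$. Since $L$ is affine in each of $w$ and $Q$, only the cross term remains.

(b) The sum equals $H\,\mathbb E_{d_\mu^\theta}f$. Also, $(1-\gamma)\nu_0\pi_\theta\le d^\theta$. Now apply Assumption B.

(c) Assumption A gives $\|\nabla\pi_\theta\|\le G\pi_\theta$ and $\|\nabla^2\pi_\theta\|_{op}\le(G+G^2)\pi_\theta$. This proves the claim for $P_\theta$. The other claims follow by differentiating $(I-\gamma P_\theta)^{-1}$, whose norm is at most $H$.

(d) The equations on the right are the derivatives of those on the left. They give $\|\nabla Q^\theta\|\le GH^2$ and
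$$\|\nabla w^\theta\|\le GC\sum_j\gamma^j(P_\theta^*)^j1=GCH\,d_\mu^\theta/d^\mu\le GC^2H.\qquad\square$$

**Proof of Proposition 2.4.** The regularizers change $\mathcal L$ by at most $\delta(C^2+H^2)/2$. By Lemma A.1(a), $\min_QL(\theta,w,Q)\le J(\theta)$, with equality at $w=w^\theta$. Hence $J(\theta)\ge\sup J-M\delta$. Since $J$ is $M$-smooth on the whole space, one gradient step shows that $\|\nabla J(\theta)\|^2\le2M(\sup J-J(\theta))$. $\square$

**Lemma A.2** (Merging rounds). Consider $n$ successive learning problems with fixed domains, where the loss $\ell_j$ may depend on the earlier answers $x_0,\dots,x_{j-1}$. There is one learning problem whose $(\delta/4)^n$-minimizers are sequences of $\delta$-minimizers of the $n$ problems.

*Proof.* Let $\eta=\delta/4$. On the product domain, use the loss $\frac12\sum_{j=0}^{n-1}\eta^j\ell_j\in[0,1]$. Take an $\eta^n$-minimizer, and let $e_j$ be the excess risk of its coordinate $x_j$ given the earlier ones. Changing only $x_j$ leaves the earlier terms fixed and raises the later ones by at most $\frac12\sum_{i>j}\eta^i$. Therefore
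$$\tfrac12\eta^je_j\le\eta^n+\tfrac12\cdot\tfrac43\eta^{j+1},$$
and $e_j\le10\eta/3\le\delta$. $\square$

## B The Hard MDPs

### B.1 Construction

Let $\gamma\ge1/2$ and $h=\lfloor H\rfloor$, so that $\gamma^h\ge1/4$. Fix an integer $N$ and a finite set $E$ of *bits*. Each $e\in E$ has an activation time $t(e)\in\{1,\dots,n+1\}$. A bit is *active at level* $t\in\{0,\dots,n\}$ if $t(e)\le t$. A *table* $\omega$ assigns a vector $\omega_{j,i}\in\{\pm1\}^E$ to each $j\in[h]$ and $i\in[N]$.

The MDP $\mathcal M_{t,\omega}$ has actions $\pm1$, layers $0,\dots,h+1$, and an absorbing state $\bot$.

- A state in layer $0$ is a vector $X\in\{\pm1\}^E$, and $\nu_0$ is uniform on this layer. The action taken there is stored in all later layers as $b$.
- A state in a *hidden* layer $j\in[h]$ is $(b,i,Y)$, where $i\in[N]$ is a tag. Its latent vector is the coordinatewise product $X=Y\odot\omega_{j,i}$.
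- A state in layer $h+1$ is $(b,X)$. Action $a$ earns $(1+ab)/2$ and leads to $\bot$. All other rewards are zero.

From layer $j\le h$, the process moves to layer $j+1$. Each new tag is uniform. If $j=0$ or the action is $+1$, the active bits of $X$ are copied and the others are redrawn uniformly. Otherwise all bits are redrawn. The MDP depends only on the columns of $\omega$ that belong to active bits, which we denote by $\omega^{\le t}$.

The behavior policy is uniform. Under it, the state in every layer is uniform, so $d^\mu$ does not depend on $(t,\omega)$.

Our policies are specified by affine functions $u(X)=u_0+\sum_eu_eX_e$ and $v(X)=v_0+\sum_ev_eX_e$ with values in $[-\frac12,\frac12]$. Such a policy plays $a$ with probability $(1+au(X))/2$ in layer $0$ and $(1+av(X))/2$ in layer $h+1$. It plays $+1$ with probability $\gamma$ in the hidden layers, and is uniform at $\bot$. An active bit reaches the last layer without being redrawn with probability $\gamma^h$. Hence
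$$J=\frac{\gamma^{h+1}}2\Big(1+u_0v_0+\gamma^h\sum_{e:\,t(e)\le t}u_ev_e\Big),\tag{4}$$
which does not depend on $\omega$.

These policies satisfy Assumption B with $C=16$. Starting from $\nu_0$, the state law in each layer is at most $3/2$ times uniform, and all action ratios are at most $2$. Starting from $d^\mu$, the state law within each layer remains uniform. Layer $j$ then receives $(j+1)(1-\gamma)\le2$ times its $d^\mu$-mass. Finally, $d^\mu(\bot)=\gamma^{h+2}\ge1/16$.

### B.2 Neighboring levels share near-minimizers

Set $\tau=hm^2/N$ for transitions and $\tau=hm^2/N+m2^{-h}$ for trajectories. Let $\omega$ be uniformly random.

**Lemma B.1.** Let $p\le t$ and fix $\omega^{\le p}$. The law of a batch from $\mathcal M_{t,\omega}$, averaged over the other columns of $\omega$, is within total variation $\tau$ of the law of a batch from $\mathcal M_{p,\omega}$.

*Proof.* Call the layers, tags, actions, stored bits $b$ and rewards of a batch its *skeleton*. Its law is the same at every level. Call it *good* if no pair (hidden layer, tag) occurs twice and, for trajectories, every record takes action $-1$ in some hidden layer. A union bound shows that it is good with probability at least $1-\tau$.

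Given a good skeleton, different bits evolve independently. The bits active at level $p$ have the same law in both MDPs. Consider any other bit. In $\mathcal M_{p,\omega}$, its observed values are independent uniform signs.

The same is true in the averaged $\mathcal M_{t,\omega}$. Each observation in a hidden layer is multiplied by its own independent table entry. A transition contains at most one observation outside the hidden layers. A trajectory contains two, and they are separated by a redraw. So the two conditional laws agree. $\square$

**Lemma B.2.** Suppose $\tau\le\delta/(80RK)$. Suppose also that the sets of correct outputs at levels $1,\dots,n$ are pairwise disjoint and do not depend on $\omega$. Then every $(R,K,m,\delta)$-reduction that succeeds at all these levels, for all tables, satisfies $(42RK/\delta)^R>n$.

*Proof.* Suppose otherwise, and let $\Lambda=\lceil20RK/\delta\rceil$. Then $2\Lambda^R\le n$. Draw $t$ uniformly from $\{1,\dots,2\Lambda^R\}$, independently of $\omega$, and fix the reduction's randomness. For $0\le j\le R$, partition these levels into *depth-$j$ blocks* $\{p+1,\dots,p+2\Lambda^{R-j}\}$. Call $p$ the *base* of its block.

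We simulate the reduction as follows. In round $j$, answer each problem with a $\tau$-minimizer for $\mathcal M_{p,\omega}$, chosen as a function of $\omega^{\le p}$, where $p$ is the base of the depth-$j$ block containing $t$. The problems posed in round $j$ are then determined by the depth-$(j-1)$ block and the columns active at its base. Condition on these, and fix one such problem.

Let $\mathcal R_p$ be its risk at level $p$, let $x_p$ be a $\tau$-minimizer depending only on $\omega^{\le p}$, and let $B_p=\mathbb E_\omega\inf_x\mathcal R_p(x)$. For levels $p\le t$ at or above the conditioned base, Lemma B.1 gives
$$B_t\le\mathbb E_\omega\mathcal R_t(x_p)\le B_p+2\tau .$$
Apply this twice. If $t$ lies in the depth-$j$ block $\{p+1,\dots,p'\}$, then
$$\mathbb E_\omega\big[\mathcal R_t(x_p)-\inf\mathcal R_t\big]\le B_p-B_{p'}+4\tau .$$
Average over the $\Lambda$ sub-blocks. The differences telescope and $B_p\in[0,1]$, so the expected excess risk is at most
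$$1/\Lambda+4\tau\le\delta/(10RK).$$
By Markov's inequality and a union bound, all simulated answers are valid with probability at least $9/10$.

For a fixed $\omega$, the simulated output is the same at the two levels of a depth-$R$ block. It is therefore correct with probability at most $1/2$.

Now consider the valid oracle that gives the simulated answer whenever it is valid, and some valid answer otherwise. With this oracle, the reduction is correct with probability at most $1/2+1/10<2/3$, on average over $(t,\omega)$ and its own randomness. This is a contradiction. $\square$

For large $N$, the condition on $\tau$ holds for transitions, and it holds for trajectories under (3). We choose $N$ accordingly from now on.

**Proof of Theorem 3.3.** Let $E=\{1,\dots,n+1\}$ and $t(e)=e$. For $j\le n$, define policy $j$ by
$$u=(X_j+X_{j+1})/4,\qquad v=(X_j-X_{j+1})/4 .$$
By (4), its return at level $t$ is $\gamma^{h+1}/2+\gamma^{2h+1}\mathbf 1\{j=t\}/32$. Since $\gamma^{2h+1}\ge1/32$, only policy $t$ is $2^{-11}$-optimal. Apply Lemma B.2. $\square$

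## C Proof of Theorem 3.1

We construct functions $F_\sigma$, indexed by $\sigma\in\{\pm1\}^k$, whose good stationary points reveal $\sigma$. We then express them in the form (4).

Here $\|\nabla^qf\|$ is the largest $q$-th derivative of $f$ along a unit direction. The symbol $\lesssim$ hides constants that depend only on $q$.

### C.1 The landscape

Fix the following $C^\infty$ functions.

- $\chi$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. Let $\varphi(t)=\chi((t-2)/7)$.
- $\Gamma$ is nonincreasing on $[0,\infty)$, equals $1-4D$ for $D\in[0,1/8]$, and vanishes for $D\ge1/4$.
- $\psi$ has values in $[0,1]$, equals $1$ on $[2,3]$, and is supported in $[1,4]$.
- $\mathrm{sat}$ is nondecreasing, is the identity on $[-20,20]$, is bounded by $21$ in absolute value, and has a compactly supported derivative.

Let $k=2^I$ and $x=(z,y)\in\mathbb R\times\mathbb R^k$. For $1\le j\le k$, define
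$$\rho_j=(1+(z-j)^2)^{1/6},\qquad\xi_j=\frac{y_j}{\rho_j}-\sigma_j,\qquad D_j=\sum_{p\le j}\xi_p^2,\qquad\Gamma_j=\Gamma(D_j),$$
$$W_j(z)=\sum_{i=0}^I2^i\varphi\big(z/2^i-\lceil j/2^i\rceil\big),\qquad\Omega(x)=\sum_{j=1}^k\int_0^{|y_j|-\rho_j}\chi(t)\,dt .$$
Set $D_0=0$, $\Gamma_0=1$ and $W_{k+1}=0$. For constants $\alpha,\eta>0$ chosen below, let
$$F_\sigma=k\,\mathrm{sat}\Big(\frac zk\Big)-2k\,\mathrm{sat}\Big(\frac\Omega{2k}\Big)-\alpha\sum_{j=1}^k(W_j-W_{j+1})(1-\Gamma_j)+\eta\sum_{j=1}^k\psi(z-j)\,\Gamma_{j-1}\,\Gamma\Big(\frac{\xi_j^2}{72}\Big).\tag{5}$$
This function is smooth, and $F_\sigma(0)=0$.

One can think of $z$ as a clock. The first term pushes it forward, and the third pushes it back if an earlier coordinate is wrong. The fourth term steers the current coordinate toward $\sigma_j$, and the second confines $y$.

**Lemma C.1.** There are absolute constants $c_2,c_3>0$ such that, for $1\le j\le k$:

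(i) $W_j\ge W_{j+1}$ and $0\le W_j'\le c_3$.

(ii) $W_j=W_j'=0$ if $z-j\le2$.

(iii) $W_j'\ge c_2$ and $W_j\ge c_2\rho_j$ if $3\le z-j\le8k$.

*Proof.* Let $\Delta=z-j$. At scale $i$, the argument of $\varphi$ lies in $(\Delta/2^i-1,\Delta/2^i]$, and it equals $\Delta$ at $i=0$. This gives (ii). Monotonicity in $j$ and $z$ is immediate. Scale $i$ contributes to $W_j'$ only if $\Delta/2^i\in(2,10)$, which holds for at most three scales. This gives (i).

For (iii), take $i=0$ if $\Delta\le8$. Otherwise, take $i\le I$ with $\Delta/2^i\in(4,8]$. In both cases the argument lies in $[3,8]$. Hence $W_j'\ge\min_{[3,8]}\varphi'$ and $W_j\ge\varphi(3)\Delta/8\ge\varphi(3)\rho_j/8$. $\square$

Fix $\alpha=\max\{6/c_2,\,24/\varphi(7)\}$, and fix $\eta>0$ with $3\eta(1+\sup|\psi'|)\le1/4$.

**Lemma C.2.** There is an absolute constant $c_*\in(0,1)$ such that $F_\sigma(x)\ge-k$ and $\|\nabla F_\sigma(x)\|\le c_*$ together imply $\mathrm{sign}(y)=\sigma$.

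*Proof.* The first term of (5) is at most $21k$, the next two are nonpositive, and the last is at most $1$. So $F_\sigma\ge-k$ forces $z>-20k$ and $\Omega<40k$.

Suppose $z>8k$. Then $W_k\ge k\varphi(7)$, so $\Gamma_k=0$ would give $F_\sigma\le21k-24k+1<-k$. Hence $D_k<1/4$, which implies $\mathrm{sign}(y)=\sigma$.

It remains to rule out $z\le8k$. In this region, both occurrences of $\mathrm{sat}$ act as the identity. Let $g_p=|\partial F_\sigma/\partial y_p|$, so that $\sum_pg_p^2\le c_*^2$.

*Step 1: there is no cancellation in $y$.* The derivative in $y_p$ of each summand of (5) is zero or has the sign of $-\xi_p$. For the last two sums, this holds because $\Gamma$ is nonnegative and nonincreasing. For $\Omega$, it holds because $|y_p|>\rho_p$ implies $\mathrm{sign}(y_p)=\mathrm{sign}(\xi_p)$.

So any partial sum of these derivatives is at most $g_p$ in absolute value. In particular, $\chi(|y_p|-\rho_p)\le g_p<1$. This gives $|y_p|\le2\rho_p$ and $|\xi_p|\le3$.

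*Step 2: the clock is balanced.* Differentiate along the direction $(1,(y_p\rho_p'/\rho_p)_p)$, which keeps every $\xi_p$ fixed. Since $|\rho_p'|\lesssim(1+|z-p|)^{-2/3}$, we have $\sum_p(\rho_p')^2\lesssim1$, and the direction has bounded norm.

The derivative of $\Omega$ is at most $\sum_pg_p|\rho_p'|\lesssim c_*$ in absolute value. That of the last term of (5) is at most $1/4$. For small $c_*$, summation by parts in the third term therefore gives
$$Z:=\alpha\sum_{j=1}^kW_j'\,(\Gamma_{j-1}-\Gamma_j)\in[1/2,\,3/2].\tag{6}$$
Every summand in (6) is nonnegative.

*Step 3: the coordinates behind the clock are correct.* Let $j_1$ be the largest index with $z-j_1\ge3$, and $j_2$ the largest with $z-j_2>2$. Use $0$ if there is no such index. Then $j_2\in\{j_1,j_1+1\}$.

By Lemma C.1(iii), $Z\ge6(1-\Gamma_{j_1})$. Hence $\Gamma_{j_1}\ge3/4$ and $D_{j_1}\le1/16$.

If $j_2=j_1+1$, then $\psi(z-j_2)=1$ and $\rho_{j_2}\le2$. On $|\xi|\le3$, the derivative of $\Gamma(\xi^2/72)$ is $-\xi/9$. Step 1 then gives $g_{j_2}\ge\eta|\xi_{j_2}|/24$. In either case, $D_{j_2}\le1/8$ for small $c_*$.

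Thus $\Gamma'(D_j)=-4$ for all $j\le j_2$. Also, $W_{j_2+1}=0$. For $p\le j_1$, the third term of (5) gives
$$g_p\ge\frac{8\alpha|\xi_p|}{\rho_p}\sum_{j=p}^{j_2}(W_j-W_{j+1})=\frac{8\alpha W_p}{\rho_p}|\xi_p|\ge48|\xi_p| .$$
It follows that $D_{j_2}\lesssim c_*^2$. By Lemma C.1(i) and (ii),
$$Z\le\alpha c_3(1-\Gamma_{j_2})=4\alpha c_3D_{j_2}\lesssim c_*^2 .$$
For small $c_*$, this contradicts (6). $\square$

### C.2 Factoring the landscape

**Lemma C.3.** There are finitely many sign strings $\sigma^e$ and smooth functions $f_0,a_e,b_e$, none depending on $\sigma$, such that
$$F_\sigma=f_0+\sum_ea_eb_e\,\mathbf 1\{\sigma^e\text{ is a prefix of }\sigma\}.$$
At every $x$, we have $|f_0|\lesssim k$, $\|\nabla^qf_0\|\lesssim\sqrt k$ for $q\ge1$, and
$$\sum_e\big(\|\nabla^qa_e\|+\|\nabla^qb_e\|\big)\lesssim\begin{cases}k^{1/2},&q=0,\\k^{1/6},&q=1,\\1,&q\ge2.\end{cases}$$

*Proof.* Take $f_0=k\,\mathrm{sat}(z/k)-2k\,\mathrm{sat}(\Omega/(2k))-\alpha W_1$. For a string $\sigma'$ of length $j$, let $D_{\sigma'}=\sum_{p\le j}(y_p/\rho_p-\sigma_p')^2$. Let $\tilde\Gamma(D)=1-\chi(4D-1)$, which equals $1$ on the support of $\Gamma$ and vanishes for $D\ge1/2$.

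*The third term of (5).* Write $t_{ij}=(z-j)/2^i$ and
$$\beta_{ij}=\varphi(t_{ij})-\varphi(t_{ij}-1),\qquad\tilde\beta_{ij}=\chi(t_{ij}-1)-\chi(t_{ij}-10),$$
omitting the subtracted terms when $j=k$. Then
$$W_j-W_{j+1}=\sum_{i:\,2^i\mid j}2^i\beta_{ij},$$
and $\tilde\beta_{ij}=1$ on the support of $\beta_{ij}$. For each $(i,j)$ with $2^i\mid j$, and each string $\sigma'$ of length $j$, include the pair
$$a=\alpha\,2^{i/2}\beta_{ij}\,\Gamma(D_{\sigma'}),\qquad b=2^{i/2}\tilde\beta_{ij}\,\tilde\Gamma(D_{\sigma'})$$
with string $\sigma'$. We say that this pair has scale $i$.

*The fourth term of (5).* For each string $\sigma'$ of length $j$, with $\sigma''$ its first $j-1$ signs, include
$$a=\eta\,\psi(z-j)\,\Gamma(D_{\sigma''})\,\Gamma\big((y_j/\rho_j-\sigma_j')^2/72\big),\qquad b=\big(\chi(z-j)-\chi(z-j-4)\big)\tilde\Gamma(D_{\sigma''})$$
with string $\sigma'$. These pairs have scale $0$. This proves the decomposition.

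*Counting supports.* The inequality $D_{\sigma'}\le1/2$ determines $\sigma'$ from the signs of $y$. At each scale, the factors depending only on $z$ allow a bounded number of indices $j$. So every $x$ lies in the supports of a bounded number of pairs per scale.

*Derivatives of one pair.* Put $n_p=1+|z-p|$. Then $|(1/\rho_p)^{(l)}|\lesssim n_p^{-l}/\rho_p$. On the support of either factor, the ratios $y_p/\rho_p$ that enter it are bounded by $6$. For $q\ge1$, the $q$-th derivative of such a ratio along a unit direction $(\dot z,\dot y)$ is therefore
$$\lesssim n_p^{-q}+|\dot y_p|\,n_p^{-q+2/3}.$$
At scale $i$, the support has $n_p\ge2^i$ for all $p\le j$. Hence the Euclidean norm of these derivatives over $p$ is
$$\lesssim2^{-i(q-1/2)}+2^{-i(q-2/3)}\lesssim2^{-iq/3}.$$

The functions $\Gamma(\|\cdot\|^2)$ and $\tilde\Gamma(\|\cdot\|^2)$ have derivatives bounded independently of the dimension. The $q$-th derivatives of $\beta_{ij}$ and $\tilde\beta_{ij}$ are $\lesssim2^{-iq}$. By the chain and product rules, a pair of scale $i$ satisfies
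$$\|\nabla^qa\|+\|\nabla^qb\|\lesssim2^{i(1/2-q/3)}\qquad(q\ge0).$$
Summing over $0\le i\le I$ gives the three bounds.

*Derivatives of $f_0$.* We have $W_1\le2k$. Its derivatives of positive order are $\lesssim1$, by Lemma C.1(i) for the first and a geometric sum for the others.

Along a unit direction, the first derivatives of the quantities $|y_p|-\rho_p$ have bounded $\ell_2$ norm over $p$. Their higher derivatives have bounded $\ell_1$ norm. Only indices with $|y_p|\ge1$ contribute to $\Omega$. Thus $\|\nabla\Omega\|\lesssim\sqrt k$, and $\|\nabla^q\Omega\|\lesssim1$ for $q\ge2$. The $q$-th derivative of $2k\,\mathrm{sat}(\Omega/(2k))$ is then $\lesssim\sum_{l=1}^qk^{1-l}k^{l/2}\lesssim\sqrt k$. $\square$

### C.3 The policy class

Let $n=2^k$, and identify the levels $1,\dots,n$ with the strings $\sigma$ in lexicographic order. The strings with prefix $\sigma^e$ form an interval $t_e^+\le t<t_e^-$. Give each $e$ two bits $e^+$ and $e^-$, with activation times $t_e^+$ and $t_e^-$.

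For $\theta\in\mathbb R^{k+1}$, evaluate $f_0,a_e,b_e$ at $x=k^{1/4}\theta$ and define
$$u_\theta(X)=c\Big(1+\frac1{\sqrt k}\sum_ea_e\,(X_{e^+}+X_{e^-})\Big),\qquad v_\theta(X)=c\Big(\frac{\gamma^hf_0}k+\frac1{\sqrt k}\sum_eb_e\,(X_{e^+}-X_{e^-})\Big).$$
Each derivative in $\theta$ contributes a factor $k^{1/4}$. By Lemma C.3, a small absolute constant $c\le1$ makes $u_\theta$, $v_\theta$ and their first two derivatives at most $1/4$ in norm, for every $X$. Assumption A therefore holds with $G=1$.

In (4), the contributions of $e^+$ and $e^-$ sum to zero unless $t_e^+\le t<t_e^-$. So at level $\sigma$,
$$J(\theta)=\frac{\gamma^{h+1}}2+\frac\kappa k\,F_\sigma(k^{1/4}\theta),\qquad\kappa=\frac{c^2\gamma^{2h+1}}2\ge\frac{c^2}{64}.$$

Let $c_0=c_*c^2/64$, and let $k$ be the largest power of two not exceeding $(c_0/\varepsilon)^{4/3}$. Then $k+1\le\varepsilon^{-4/3}$. If $J(\theta)\ge J(0)-c_0$ and $\|\nabla J(\theta)\|\le\varepsilon$, then
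$$F_\sigma\ge-k,\qquad\|\nabla F_\sigma\|\le\varepsilon k^{3/4}/\kappa\le c_* .$$
By Lemma C.2, $\theta$ determines $\sigma$. The sets of correct outputs at the $2^k$ levels are thus pairwise disjoint. Lemma B.2 gives
$$R\log_2(42RK/\delta)>k\ge\tfrac12(c_0/\varepsilon)^{4/3},$$
which proves both parts of the theorem. $\square$

**Remark C.4.** More smoothness does not restore a polynomial rate. For any fixed $q\ge2$, use $x=k^{1/(2q)}\theta$. Lemma C.3 then bounds the first $q$ derivatives of $\log\pi_\theta$ by constants depending only on $q$. The same proof gives (2) with $\varepsilon^{-2q/(2q-1)}$ in place of $\varepsilon^{-4/3}$.

## D Missing Details for Algorithm 1

All losses below are bounded by $M$ in absolute value, and we rescale them to $[0,1]$. A $\delta$-minimizer then has unscaled excess risk at most $M\delta$.

**Lemma D.1.** Fix $\theta$ and $\zeta\in(0,1)$. Using $O(H\log(M/\zeta))$ successive problems at accuracy $(\zeta/M)^{O(1)}$, we can estimate $Q^\theta,w^\theta,\nabla Q^\theta,\nabla w^\theta$ to error $\zeta$ in $L^1(d^\mu)$. The estimates are bounded pointwise by $M_0$.

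*Proof.* Each equation in Lemma A.1(d) has the form $f=b+\gamma Tf$, with $T=P_\theta$ or $T=P_\theta^*$. For $Q^\theta$ and $w^\theta$, let $\hat b=b$. For their derivatives, form $\hat b$ by substituting the estimates $\hat Q$ and $\hat w$.

Start from $f_0=0$. Obtain $f_{j+1}$ by minimizing
$$\mathbb E\|g\|^2-2\,\mathbb E\langle g,\hat b+\gamma Tf_j\rangle$$
over functions with $\|g\|\le M_0$ pointwise. This is the risk of a bounded loss on one transition, because
$$\mathbb E\langle g,P_\theta f\rangle=\mathbb E\langle g(s,a),f(s',\pi_\theta)\rangle,\qquad\mathbb E\langle g,P_\theta^*f\rangle=\mathbb E\langle f(s,a),g(s',\pi_\theta)\rangle,$$
and $\mathbb E[gw_0]=(1-\gamma)\mathbb E_{\nu_0}g(s_0,\pi_\theta)$ is known.

The exact minimizer is the pointwise projection of $\hat b+\gamma Tf_j$ onto the ball of radius $M_0$. By strong convexity, the pointwise distance $e_j$ from $f_{j+1}$ to it satisfies $\mathbb Ee_j\le\sqrt{M\delta}$. The projection is nonexpansive and fixes $f$, so
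$$\|f_{j+1}-f\|\le\gamma T\|f_j-f\|+\|\hat b-b\|+e_j .$$
Unroll this inequality. Use Lemma A.1(b) when $T=P_\theta$, and $\mathbb E[P_\theta^*g]=\mathbb Eg$ when $T=P_\theta^*$. We obtain
$$\mathbb E\|f_n-f\|\le M_0\gamma^n+CH\,\mathbb E\|\hat b-b\|+nCH\sqrt{M\delta}.$$
For the derivative equations, $\mathbb E\|\hat b-b\|$ is at most $M$ times the error of $\hat Q$ or $\hat w$. It suffices to estimate these two functions to error $\zeta/M$ first, and then their derivatives. $\square$

**Lemma D.2.** For fixed $\theta$, define
$$\mathcal E(\Delta)=L\big(\theta+\Delta,\ w^\theta+\langle\nabla w^\theta,\Delta\rangle,\ Q^\theta+\langle\nabla Q^\theta,\Delta\rangle\big)-J(\theta+\Delta).$$
There is $M_1\ge1$, polynomial in $C,G,H$, such that for $\|\Delta\|\le1$,
$$|\mathcal E|\le M_1\|\Delta\|^4,\qquad\|\nabla\mathcal E\|\le M_1\|\Delta\|^3,\qquad\|\nabla^2\mathcal E\|_{op}\le M_1 .$$

*Proof.* By Lemma A.1(a), $\mathcal E=H\langle r_d,(\gamma P_{\theta+\Delta}-I)r_Q\rangle$. Here $r_d$ and $r_Q$ are the first-order Taylor remainders of $d^{\theta+\Delta}$ and $Q^{\theta+\Delta}$, and the pairing is between $\ell_1$ and $\ell_\infty$.

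By Lemma A.1(c), each remainder has norm at most $M\|\Delta\|^2$, first derivative at most $M\|\Delta\|$, and second derivative at most $M$. The product rule gives the three bounds. $\square$

**Proof of Theorem 4.1.** At the current $\theta$, let
$$\Phi(\Delta)=J(\theta+\Delta)+\mathcal E(\Delta)-2M_1\|\Delta\|^4 .$$
By Lemmas D.1 and A.1(b), the objective in step 2 is within $M\zeta$ of $\Phi$ on the unit ball. So the returned $\Delta$ maximizes $\Phi$ to within $\zeta'=M(\zeta+\delta_0)$. Since $\Phi(0)=J(\theta)$, Lemma D.2 gives
$$J(\theta+\Delta)\ge J(\theta)+M_1\|\Delta\|^4-\zeta'.\tag{7}$$

Suppose $\|\Delta\|\le r_\varepsilon$, and note that $r_\varepsilon\le1/2$. If $\zeta'\le1/4$, a step of length $\sqrt{\zeta'}$ along $\nabla\Phi(\Delta)$ stays in the unit ball and gains at most $\zeta'$. Since $\Phi$ is $M$-smooth there, $\|\nabla\Phi(\Delta)\|\le M\sqrt{\zeta'}$. Hence
$$\|\nabla J(\theta+\Delta)\|\le M\sqrt{\zeta'}+9M_1r_\varepsilon^3=M\sqrt{\zeta'}+\varepsilon/2.\tag{8}$$

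Choose $\zeta$ and $\delta_0$ of the form $(\varepsilon/M)^{O(1)}$ so that Lemma D.1 applies, (8) is at most $\varepsilon$, and $\zeta'\le\min\{1/4,\ \varepsilon,\ M_1r_\varepsilon^4/2\}$.

By (7), every iteration that does not stop raises $J$ by at least $M_1r_\varepsilon^4/2$. Since $J\in[0,H]$, there are at most
$$1+2H/(M_1r_\varepsilon^4)\le M\varepsilon^{-4/3}$$
iterations, each using $O(H\log(M/\varepsilon))$ problems. The last iteration lowers $J$ by at most $\zeta'\le\varepsilon$. Together with (8), this shows that the output is an $\varepsilon$-solution.

Finally, pad the run to exactly $R_0$ rounds with zero losses. The domain of each round is then fixed in advance. Split the rounds into at most $R$ consecutive groups of size at most $\lceil R_0/R\rceil$, and apply Lemma A.2 to each group. This gives the second claim. $\square$
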